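# A Sharp Criterion for Density Contrast on Graphs and Its Application to Perturbation Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines when random perturbation must lower a kernel density estimate (KDE). The question arises from LGKDE, which learns a density $f$ on graphs by maximizing the mean relative drop $1-f(\tilde G)/f(G)$ from a graph to its perturbed copy. A positive true density and a constant both score exactly zero, so it is not clear that a KDE should score more. We perturb by running a Markov chain of graph edits for a random duration, and we smooth with the same chain. We prove that small-bandwidth KDEs beat the constant on every chain and every nonstationary data distribution if and only if the duration has a nonincreasing density. Every other law, including every fixed duration, fails on a mixture of Erdős–Rényi graphs. For multi-scale Laplace kernels, the guarantee holds for all samples, bandwidths and mixture weights. The proof rests on an acute-angle inequality for Markov semigroups in the Fisher–Rao metric. In a Euclidean latent space, additive noise with a bounded density can give the small-bandwidth guarantee exactly in dimensions one and two.

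## 1. Introduction

Density estimates give a direct way to flag unusual graphs: a molecule or network is suspicious when its estimated density is low. Wang et al. (2026) recently made such estimates trainable. Their method, LGKDE, combines Gaussian kernels at several bandwidths. To avoid a collapsed model that gives all graphs the same density, it maximizes
$$
\sum_{i}\sum_{j}\frac{f(G_i)-f(\tilde G_i^{(j)})}{f(G_i)},\tag{1}
$$
where the $\tilde G_i^{(j)}$ are perturbed copies of the training graph $G_i$. The motivation is that perturbation tends to move a graph to a region of lower density.

In this paper, we ask **for which perturbations a KDE is guaranteed to beat the collapsed model on this objective**. Existing arguments do not decide this, for three reasons: i) the robustness bounds of Wang et al. control $|f(G)-f(\tilde G)|$ but not its sign; ii) positive definiteness can control the mean of $f(G)-f(\tilde G)$, but the argument breaks once each term is divided by $f(G)$; and iii) consistency does not help, because the true density ties with the collapsed model.

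We answer the question when the kernel and the perturbation share one geometry. Our contributions are:

- We characterize the valid perturbation strengths. The strength must be random with a nonincreasing density, and this is sufficient.
- We give a positive lower bound for multi-scale Laplace KDEs that holds for every finite sample and all bandwidths and weights. We show that no such guarantee exists for Gaussian KDEs.
- We find a critical dimension for additive noise in a latent space. In particular, Gaussian noise is valid on the line and invalid from dimension three onward.

## 2. Related Work

### 2.1 Kernel Density Estimation on Graphs

LGKDE builds on the maximum mean discrepancy (MMD) between node embeddings of Sun and Fan (2024). The kernels we use are classical. Heat kernels give the binary KDE of Aitchison and Aitken (1976) and the diffusion estimator of Botev et al. (2010). Resolvent kernels appear in Smola and Kondor (2003).

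### 2.2 Learning from Perturbed Samples

The population form of (1), maximized over all positive functions, is the rate function of Donsker and Varadhan (1975). For reversible perturbations, its maximizer is the square root of the data density. With $f=e^{-E/2}$ for an energy $E$, it is the minimum probability flow objective of Sohl-Dickstein et al. (2011). Conditional noise-contrastive estimation (Ceylan and Gutmann, 2018) uses a related loss, and Yu et al. (2026) study the choice of perturbation kernel for training energy models. In those works the scoring function is fitted as a model in its own right. In (1) it is a smoothed copy of the data, and we know of no earlier result on the sign of the objective in that case.

**From Density Contrast to Semigroup Inequalities.** We use the relative entropy inequality of Yau (1991), the Jensen argument behind data processing, and the rational case of the duality between Stieltjes and complete Bernstein functions (Schilling et al., 2012). The new ingredient is Theorem 4.2. Inequalities of Stroock–Varopoulos type pair one generator with a monotone function of $f$; see Caselli and Gennaioli (2026) for a recent treatment. Theorem 4.2 pairs two different generators under the weight $1/f$. Our dimension threshold resembles the one in Stein's phenomenon (Brown, 1971), although we do not use that theory.

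## 3. Methodology

### 3.1 Problem Definition

Let $\mathbb G$ be a finite set of graphs. An *edit chain* is an irreducible continuous-time Markov chain on $\mathbb G$. It has generator $L$, semigroup $P_t=e^{tL}$ and stationary law $\pi$. Reversibility is not assumed.

Write $\langle u\rangle=\sum_G\pi(G)u(G)$. A *density* is a function $p\ge0$ with $\langle p\rangle=1$, and $D(p\|q)=\langle p\log(p/q)\rangle$ is relative entropy. The data density $p$ may be a population density or the empirical density $\frac1N\sum_i\mathbf 1_{G_i}/\pi(G_i)$.

To perturb $G$, we run the chain from $G$ for an independent duration $T$ with law $\eta$ on $(0,\infty)$. Put $P_\eta=\int P_t\,\eta(dt)$. The *contrast* of a positive function $f$ is
$$
J(f)=\mathbb E\Big[1-\frac{f(\tilde G)}{f(G)}\Big]=1-\Big\langle p\,\frac{P_\eta f}{f}\Big\rangle .\tag{2}
$$
For empirical $p$, this is the expectation of (1) divided by the number of terms. Constants have $J=0$. If $p>0$, stationarity also gives $J(p)=1-\langle P_\eta p\rangle=0$.

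### 3.2 Multi-scale Estimators

Define the resolvent and the time average
$$
R_a=(I-aL)^{-1}=\frac1a\int_0^\infty e^{-s/a}P_s\,ds,\qquad U_t=\frac1t\int_0^tP_s\,ds .
$$
Given bandwidths $0<t_1<\dots<t_M$ and positive weights $\omega_k$ summing to one, we consider
$$
\text{the Gaussian KDE }\ f=\sum_k\omega_kP_{t_k}p,\qquad\text{the Laplace KDE }\ f=\sum_k\omega_kR_{t_k}p .
$$
Both are positive densities. The names come from Brownian motion on the line, where $P_t$ and $R_a$ have Gaussian and Laplace kernels.

The main example is *edge resampling* on graphs with $n$ labeled nodes. Each node pair is redrawn by a fair coin at rate one. Running this chain for time $t$ flips each pair independently with probability $q_t=(1-e^{-t})/2$. In terms of adjacency matrices,
$$
\frac{P_t(G,G')}{\pi(G')}\propto\exp\Big(-\frac{\|\mathbf A-\mathbf A'\|_F^2}{2h^2}\Big),\qquad h^{-2}=\log\coth(t/2).
$$
The Gaussian KDE is then the LGKDE estimator with the Frobenius distance in place of the learned one, up to a constant factor and a reparametrization of the weights.

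For a law $\sigma$ on $[0,\infty)$, let $p_\sigma$ be the density of the Erdős–Rényi graph $G(n,q_S)$ with $S\sim\sigma$. Erdős–Rényi graphs with a random edge probability are also the first synthetic benchmark of Wang et al.

We call $\eta$ *monotone* if it has a nonincreasing density on $(0,\infty)$. By Khinchine's theorem (Feller, 1971, §V.9), this holds exactly when $\eta=\int\mathrm{Unif}(0,t)\,\lambda(dt)$ for a probability law $\lambda$. In that case $P_\eta=\int U_t\,\lambda(dt)$.

### 3.3 Latent Euclidean Model

With one node kernel, MMD is a Hilbert distance. If the embedded graphs lie in a $d$-dimensional affine subspace, the LGKDE estimator is a multi-scale Gaussian KDE on $\mathbb R^d$. We therefore also study additive perturbations $\tilde X=X+Z$, where $Z\sim\nu$ is independent of $X$.

The contrast is (2) with Lebesgue measure and $P_\nu f(x)=\mathbb Ef(x+Z)$. The Gaussian KDE is $\sum_k\omega_k\,\phi_{t_k}*p$, where $\phi_t$ is the $N(0,tI)$ density. A density $p$ is *regular* if it is positive and smooth and every $\partial^\alpha p/p$ is bounded.

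We call $\nu$ *reliable* if, for every regular $p$, all Gaussian KDEs with sufficiently small bandwidths have $J>0$. We say that $\nu$ *fails* if, for some regular $p$, all such KDEs have $J<0$.

## 4. Theoretical Analysis

This section states the results and explains their meaning. Complete proofs are in Appendix A.

**Theorem 4.1 (Characterization of Perturbation Laws).** *Let $\eta$ be a probability law on $(0,\infty)$.*

*i) Suppose $\eta$ is monotone, with mixing law $\lambda$. For every edit chain, every data density $p\not\equiv1$ and every Laplace KDE $f$,*
$$
J(f)\ \ge\ \Big(\sum_k\frac{\omega_k}{t_k}\Big)^{-1}\int\frac{D(P_tf\|f)}{t}\,\lambda(dt)\ >\ 0 .\tag{3}
$$
*Every Gaussian KDE with $t_M$ sufficiently small also has $J>0$.*

*ii) Suppose $\eta$ is not monotone. Then there is a law $\sigma$ with the following property. For edge resampling, all large $n$ and $p=p_\sigma$, every Gaussian or Laplace KDE with $t_M$ sufficiently small has $J<0$.*

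*The thresholds on $t_M$ depend on $L$, $p$ and $\eta$, but not on $M$ or the weights.*

Bound (3) holds simultaneously for all bandwidths and weights, so it remains valid when they are learned from the same data. In part ii), no choice of weights on small bandwidths can match the collapsed model. Since $J$ is continuous in $p$ for a fixed kernel, the negative sign persists for sufficiently large i.i.d. samples. The proof is in Appendix A.3, and its main step is the following inequality.

**Theorem 4.2 (Acute-Angle Inequality).** *For every edit chain, every positive density $f$ and all $a,t>0$,*
$$
\Big\langle\frac{(U_tf-f)(R_af-f)}{f}\Big\rangle\ge0,\qquad\text{equivalently}\qquad\Big\langle\frac{U_tf\cdot R_af}{f}\Big\rangle\ge1 .\tag{4}
$$

The two smoothings thus move $f$ in directions whose Fisher–Rao inner product is nonnegative. The proof is in Appendix A.2.

Since $R_b$ is a mixture of the $U_t$, it may replace $U_t$ in (4). The formula $(-L)^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty(I-R_a)a^{-1-\alpha}da$ then gives
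$$
\big\langle(-L)^\alpha f\cdot(-L)^\beta f/f\big\rangle\ge0\qquad(0<\alpha,\beta<1).
$$

We next show that the small-bandwidth condition for Gaussian KDEs cannot be removed, whatever the perturbation law.

**Theorem 4.3 (Failure at Fixed Gaussian Bandwidths).** *Fix any $\eta$ and any bandwidths and weights. There are a law $\sigma$ and a constant $c>0$ such that, for edge resampling and $p=p_\sigma$, the Gaussian KDE has $J\le-e^{cn^2}$ for all large $n$.*

The proof (Appendix A.4) uses the gap between zero and the smallest bandwidth. A Laplace kernel mixes Gaussian bandwidths all the way down to zero and has no such gap.

The counterexamples above use spaces of growing dimension. The next result describes fixed dimension.

**Theorem 4.4 (Additive Noise).** *Let $Z\sim\nu$ in $\mathbb R^d$.*

*i) If $\ \liminf_{r\to0}r^{-2}\log^2(1/r)\,\Pr(|Z|\le r)=0$, then $\nu$ fails.*

*ii) Let $d\zeta$ be the uniform law on the unit sphere. The law $\nu_d$ with density proportional to*
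$$
|z|^{2-d}\int(2\zeta_1-|z|)_+^2\,d\zeta\tag{5}
$$
*is reliable, and so is every scale mixture of it.*

*iii) The noise $N(0,TI)$ is reliable whenever $T$ has a monotone law.*

The law $\nu_d$ gives mass of order $r^2$ to the ball of radius $r$, so the exponent two in part i) is sharp. The proof is in Appendix A.5.

**Corollary 4.5 (Critical Dimension).** *A reliable noise law with a bounded density exists if and only if $d\le2$. Isotropic Gaussian noise of any fixed variance is reliable for $d=1$ and fails for every $d\ge3$.*

*On the line, Gaussian noise also satisfies*
$$
\frac1N\sum_{i=1}^N\frac{\mathbb Ef(x_i+Z)}{f(x_i)}\le1,\qquad f(x)=\frac1{2hN}\sum_{i=1}^Ne^{-|x-x_i|/h},
$$
*for every sample $x_1,\dots,x_N$ and every $h>0$.*

## 5. Application to Perturbation Design

**Edge flipping.** Suppose a flip probability $q\in(0,\frac12)$ is drawn once per perturbed graph. Since $dq_t/dt=(1-2q_t)/2$, the criterion of Theorem 4.1 holds exactly when $q$ has a density $\beta$ such that $(1-2q)\beta(q)$ is nonincreasing.

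| Law of the flip probability | Contrast of the Laplace KDE |
|---|---|
| Any fixed value | Can be negative |
| Uniform on $(q_1,q_2)$ with $q_1>0$ | Can be negative |
| Uniform on $(0,q_2)$ | Positive for all nonuniform data |

**Why a fixed strength fails.** The intuition is as follows. A large Erdős–Rényi graph reveals its parameter $S$, so edge resampling acts as a shift of $S$ to the right. Smoothing therefore underestimates the density wherever the mixing density is rising. By identity (6) below, the contrast averages this relative error over the places where perturbed graphs land. A fixed strength can send a common family of graphs onto the steep rising flank of a rare family.

**Other edits.** Any irreducible one-step edit rule $Q$ defines an edit chain with $L=Q-I$. Swapping the features of two random nodes, on the set of feature arrangements of a graph, is one example. Applying a Poisson$(T)$ number of edits, with $T$ uniform on $(0,t)$, gives (3).

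## 6. Conclusion

We studied when a KDE must outscore the collapsed model under the LGKDE objective. For matched kernels and edits, the small-bandwidth guarantee holds exactly for perturbation strengths with a nonincreasing density. Laplace kernels extend it to every sample and bandwidth. In a Euclidean latent space, noise with a bounded density can provide it only in dimensions one and two.

## References

Aitchison, J. and Aitken, C. G. G. Multivariate binary discrimination by the kernel method. *Biometrika*, 63, 1976.

Botev, Z. I., Grotowski, J. F., and Kroese, D. P. Kernel density estimation via diffusion. *Annals of Statistics*, 38, 2010.

Brown, L. D. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42, 1971.

Caselli, M. and Gennaioli, L. A new Duhamel-type principle with applications to geometric (in)equalities. arXiv:2603.29823, 2026.

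Ceylan, C. and Gutmann, M. U. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.

Donsker, M. D. and Varadhan, S. R. S. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

Schilling, R. L., Song, R., and Vondraček, Z. *Bernstein Functions*, 2nd ed. De Gruyter, 2012.

Smola, A. J. and Kondor, R. Kernels and regularization on graphs. *COLT*, 2003.

Sohl-Dickstein, J., Battaglino, P., and DeWeese, M. R. Minimum probability flow learning. *ICML*, 2011.

Sun, Y. and Fan, J. MMD graph kernel: Effective metric learning for graphs via maximum mean discrepancy. *ICLR*, 2024.

Wang, X., Sun, Z., Ding, C., and Fan, J. Learnable kernel density estimation for graphs and its application to graph-level anomaly detection. *ICML*, 2026. arXiv:2505.21285.

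Yau, H.-T. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Letters in Mathematical Physics*, 22, 1991.

Yu, H., OuYang, R., Kaushik, P., Klami, A., Gutmann, M. U., and Chehab, O. Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850, 2026.

## A. Theoretical Analysis Details

### A.1 Preliminaries

For a positive density $f$ we have $\langle P_\eta f\rangle=1$, so
$$
J(f)=\big\langle P_\eta f\,(1-p/f)\big\rangle .\tag{6}
$$
Put $\bar t=\sum_k\omega_kt_k$. Both KDEs satisfy $f=p+\bar t\,(Lp+O(t_M))$, uniformly in $M$ and the weights. Hence, if $p>0$,
$$
J(f)=\bar t\,\big(\mathcal B(p)+O(t_M)\big),\qquad\mathcal B(p):=\big\langle P_\eta p\cdot Lp/p\big\rangle .\tag{7}
$$

The next lemma is Yau's inequality with a reference density that does not depend on time. We include its proof.

**Lemma A.1.** *For every positive density $g$ and every $t>0$, $\ t\,\langle U_tg\cdot Lg/g\rangle\ge D(P_tg\|g)$.*

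*Proof.* Let $w=P_sg$ and $\ell=w/g$. Then $\frac d{ds}D(w\|g)=\langle Lw\cdot\log\ell\rangle$, and
$$
\langle\ell\,Lg\rangle-\langle Lw\cdot\log\ell\rangle=\sum_{x,y}\pi(x)L(x,y)g(y)\big[\ell(x)-\ell(y)\log\ell(x)\big].
$$
Since $\sum_x\pi(x)L(x,y)=0$, we may add $\ell(y)\log\ell(y)-\ell(y)$ inside the bracket. The bracket becomes $\ell(y)\log\frac{\ell(y)}{\ell(x)}-\ell(y)+\ell(x)$, which is nonnegative and vanishes for $x=y$. As $L(x,y)\ge0$ for $x\ne y$, the sum is nonnegative. Integrate over $s\in[0,t]$. ∎

### A.2 Proof of Theorem 4.2 (Acute-Angle Inequality)

Rescale time so that $a=1$. Put $g=R_1f$ and $u=U_tf$. Then
$$
f=g-Lg,\qquad tu=tU_tg-(P_tg-g).\tag{8}
$$
We must show that $\langle ug/f\rangle\ge1$.

**1. The case $t\le2$.** It suffices to prove
$$
D(g\|u)\le D(g\|f).\tag{9}
$$
Indeed, (9) says that $\langle g\log(u/f)\rangle\ge0$, and $\log y\le y-1$ then gives the claim.

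Let $r=g/f-1>-1$, so that $rf=Lg$. Let $\kappa(s)=1-t+s$, which lies in $[-1,1]$ for $0\le s\le t$. Integration by parts and (8) give
$$
\frac1t\int_0^t\kappa(s)P_s(rf)\,ds=\frac{P_tg-(1-t)g}{t}-U_tg=g-u .
$$
Thus $g(x)/u(x)-1$ is the mean of $\kappa(s)r(y)$ under the probability weights $P_s(x,y)f(y)\,ds/(t\,u(x))$. For convex $\Psi$, Jensen's inequality and stationarity yield
$$
\big\langle u\,\Psi(g/u-1)\big\rangle\le\Big\langle f\cdot\frac1t\int_0^t\Psi(\kappa(s)r)\,ds\Big\rangle .\tag{10}
$$

Let $\psi(y)=(1+y)\log(1+y)-y$ on $[-1,\infty)$. Then $D(g\|u)=\langle u\,\psi(g/u-1)\rangle$ and $D(g\|f)=\langle f\psi(r)\rangle$.

If $t\le1$, then $0\le\kappa\le1$ and $\psi(\kappa r)\le\psi(r)$. So (10) with $\Psi=\psi$ gives (9).

If $1<t\le2$, then $\kappa$ takes negative values, and we need a convex function on all of $\mathbb R$. Take
$$
\Psi(y)=\begin{cases}\psi(y),&y\ge0,\\ y^2,&-1\le y\le0,\\ -2y-1,&y\le-1 .\end{cases}
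$$
We use three elementary bounds.

- On $[-1,0]$, the series $\psi(y)=\sum_{k\ge2}|y|^k/(k(k-1))$ gives $y^2/2\le\psi(y)\le y^2$. In particular, $\psi\le\Psi$ on $[-1,\infty)$.
- On $[-1,1]$ we have $\Psi(y)\le y^2$, since $\psi(y)\le y^2/2$ for $y\ge0$.
- For $y\ge0$ we have $\Psi(-y)\le3\psi(y)$. On $[0,1]$ this follows from $\psi(y)\ge y^2/2-y^3/6\ge y^2/3$. It extends to $y\ge1$ because $3\psi'(y)\ge3\log2>2$ there.

Write $b=t-1\in(0,1]$. For uniform $s$, the value $\kappa(s)$ is uniform on $[-b,1]$. If $-1<r\le0$, then
$$
\frac1t\int_0^t\Psi(\kappa r)\,ds\le\frac{1+b^3}{3(1+b)}\,r^2\le\frac{r^2}3\le\psi(r).
$$
If $r\ge0$, convexity and $\Psi(0)=0$ give $\Psi(\kappa r)\le(\kappa_++3\kappa_-)\psi(r)$, where $\kappa_\pm$ are the positive and negative parts. Hence
$$
\frac1t\int_0^t\Psi(\kappa r)\,ds\le\frac{1+3b^2}{2(1+b)}\,\psi(r)\le\psi(r).
$$
Together with (10) and $\psi\le\Psi$, these bounds prove (9).

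**2. The case $t\ge2$.** Let $V=Lg/g=1-f/g<1$ and $\ell=P_tg/g$. Since $g/f-1=V+V^2/(1-V)$,
$$
t\big(\langle ug/f\rangle-1\big)=\langle tuV\rangle+\Big\langle tu\,\frac{V^2}{1-V}\Big\rangle .\tag{11}
$$
By (8), Lemma A.1 and $\langle g\ell\rangle=\langle g\rangle$,
$$
\langle tuV\rangle\ge\big\langle g\,[\ell\log\ell-\ell+1-(\ell-1)V]\big\rangle .
$$
Also, since $e^{-2}<1/6$,
$$
g=\int_0^te^{-s}P_sf\,ds+e^{-t}P_tg\le tu+\frac{\ell g}6 .
$$
Let $c$ be any function with $0\le c\le V^2/(1-V)$. The last term of (11) is at least $\langle tu\,c\rangle\ge\langle g(1-\ell/6)c\rangle$. Using $\ell\log\ell-\ell-\ell y\ge-e^y$ with $y=V+c/6$, we find that (11) is at least
$$
\big\langle g\,[\,1+V+c-e^{V+c/6}\,]\big\rangle .
$$
It remains to choose $c$ pointwise so that $\log(1+V+c)\ge V+c/6$.

Where $V\le0$, take $c=V^2/(1-V)$. Then $1+V+c=1/(1+|V|)$, and
$$
\log(1+V+c)-V=\int_0^{|V|}\frac{y}{1+y}\,dy\ge\frac c2 .
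$$

Where $0<V<1$, take $c=V^2+V^3$. Then $1+V+c=(1+V)(1+V^2)$. On $[0,1]$ we have $\log(1+V)\ge V-V^2/2+V^3/6$, by comparing derivatives. By concavity, $\log(1+V^2)\ge V^2\log2\ge\frac23V^2$. The two lower bounds sum to $V+c/6$. ∎

### A.3 Proof of Theorem 4.1 (Characterization of Perturbation Laws)

**1. Laplace KDEs.** Let $F(z)=\sum_k\omega_k/(1+t_kz)$, so that $f=F(-L)p$. Between consecutive poles, $F$ decreases from $+\infty$ to $-\infty$. It therefore has $M-1$ simple negative zeros $-1/b_j$, and by degree it has no others.

The residues of $1/F$ at these points are negative, because $F'<0$. Moreover, $F(0)=1$, and $1/F(z)\sim b_0z$ at infinity, where $b_0=(\sum_k\omega_k/t_k)^{-1}$. Partial fractions give constants $c_j>0$ with
$$
\frac1{F(z)}=1+b_0z+\sum_{j=1}^{M-1}c_j\Big(1-\frac1{1+b_jz}\Big).
$$
The spectrum of $-L$ lies in the closed right half-plane, so we may substitute $z=-L$:
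$$
f-p=b_0Lf+\sum_jc_j(R_{b_j}f-f).
$$
Inserting this in (6) gives
$$
J(f)=\int\Big[b_0\Big\langle U_tf\,\frac{Lf}f\Big\rangle+\sum_jc_j\Big(\Big\langle\frac{U_tf\cdot R_{b_j}f}{f}\Big\rangle-1\Big)\Big]\lambda(dt).
$$
Lemma A.1 and Theorem 4.2 give the first inequality in (3).

All entries of $P_t$ are positive, so $P_tf=f$ forces $f\equiv1$, and then $p\equiv1$. This gives the strict inequality.

**2. Gaussian KDEs.** If $p>0$, Lemma A.1 gives $\mathcal B(p)\ge\int t^{-1}D(P_tp\|p)\,\lambda(dt)>0$, and (7) applies. If $p$ has a zero, then as $t_M\to0$, uniformly in the weights,
$$
J(f)\to1-\langle\mathbf 1_{\{p>0\}}P_\eta p\rangle .
$$
The limit is positive because $P_\eta p>0$ everywhere. This proves i).

**3. Necessity.** A measure on $(0,\infty)$ whose distributional derivative is nonpositive has a nonincreasing density. So if $\eta$ is not monotone, there is a function $\chi\in C_c^\infty(0,\infty)$ with $\chi\ge0$ and $\int\chi'\,d\eta<0$.

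For $\delta>0$, let $\sigma$ have density
$$
\varphi(s)\propto s\,\exp\big(-s/\delta-\chi(s)/\delta^2\big),\qquad s>0 .
$$
Since $\chi$ is nonnegative and vanishes near zero, $\sigma$ converges weakly to the point mass at zero as $\delta\to0$. We can therefore fix $\delta$ such that
$$
\delta+\int\chi'\,d(\eta*\sigma)<0 .\tag{12}
$$

Let $e_s$ be the density of $G(n,q_s)$. Edge resampling is symmetric, so $P_te_s=e_{s+t}$. For $p=p_\sigma>0$, this gives $P_\eta p=p_{\eta*\sigma}$. Since $\varphi$ vanishes at zero and at infinity, it also gives
$$
Lp=\int\varphi(s)\,\partial_se_s\,ds=-\int\varphi'(s)\,e_s\,ds .
$$

Draw $S\sim\sigma$, and then draw an infinite random graph with edge probability $q_S$. Let $G_n$ be its restriction to the first $n$ nodes. Put $Y_n(G_n)=\mathbb E[\chi'(S)\mid G_n]$. Since $-\varphi'/\varphi\le\delta^{-2}(\delta+\chi')$, Bayes' formula gives $Lp/p\le\delta^{-2}(\delta+Y_n)$. Hence
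$$
\mathcal B(p)\le\delta^{-2}\big(\delta+\langle p_{\eta*\sigma}Y_n\rangle\big).
$$

By the strong law of large numbers, the infinite graph determines $S$. Martingale convergence gives $Y_n(G_n)\to\chi'(S)$ almost surely. The law $\eta*\sigma$ is absolutely continuous with respect to $\sigma$, because it has a density and $\varphi>0$. So the same functions $Y_n(G_n)$ also converge to $\chi'(S)$ almost surely when $S\sim\eta*\sigma$.

Bounded convergence yields $\langle p_{\eta*\sigma}Y_n\rangle\to\int\chi'\,d(\eta*\sigma)$. By (12), $\mathcal B(p)<0$ for all large $n$, and (7) proves ii). ∎

### A.4 Proof of Theorem 4.3 (Failure at Fixed Gaussian Bandwidths)

Choose a compact interval $I\subset(t_M,\infty)$, shorter than $t_1$, with $\alpha=\Pr(t_M+T\in I)>0$. Let $\tau$ be the law of $t_M+T$ conditioned on $I$. Let $\sigma$ be the equal mixture of $\tau$ and the point mass at zero.

For $p=p_\sigma$, the KDE is $f=p_{\sigma'}$, where $\sigma'$ is supported on the compact set
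$$
K=\bigcup_k\big(\{t_k\}\cup(I+t_k)\big).
$$
This set is disjoint from $I$. Moreover,
$$
p\ge\tfrac12p_\tau,\qquad P_\eta f\ge\tfrac12\omega_MP_\eta e_{t_M}\ge\tfrac12\omega_M\alpha\,p_\tau .
$$

The images of $I$ and $K$ under $s\mapsto q_s$ are at some distance $2\delta>0$. Let $E$ be the set of graphs whose edge fraction is within $\delta$ of the image of $I$. Put $\varepsilon_n=2\exp(-2\delta^2\binom n2)$. Hoeffding's inequality gives $\langle\mathbf 1_Ep_\tau\rangle\ge1-\varepsilon_n$ and $\langle\mathbf 1_Ef\rangle\le\varepsilon_n$. By Cauchy–Schwarz, for large $n$,
$$
1-J(f)\ge\frac{\omega_M\alpha}4\Big\langle\mathbf 1_E\frac{p_\tau^2}f\Big\rangle\ge\frac{\omega_M\alpha}4\cdot\frac{(1-\varepsilon_n)^2}{\varepsilon_n}.
$$
The right side grows exponentially in $n^2$. ∎

### A.5 Proof of Theorem 4.4 (Additive Noise)

A regular density satisfies $p(x+z)\le e^{C|z|}p(x)$. Taylor's formula therefore gives $f/p=1+\frac12\bar t\,(\Delta p/p+O(t_M))$, uniformly in $x$. As in (7),
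$$
J(f)=\tfrac12\bar t\,\big(\mathcal B_\nu(p)+O(t_M)\big),\qquad\mathcal B_\nu(p)=\int P_\nu p\,\frac{\Delta p}p=\mathbb E\,\frac{\Delta p}{p}(X-Z),
$$
where $X\sim p$. It suffices to find the sign of $\mathcal B_\nu(p)$.

**1. Proof of i).** Let $b(x)=(1+|x|^2/R^2)^{-d}$. Then $\Delta b/b=R^{-2}W(x/R)$ for a bounded continuous function $W$ with $W(0)=-2d^2$. Fix $R$ so large that $\mathbb E(\Delta b/b)(-Z)<0$.

Let $\chi$ be a smooth function supported in the unit ball and equal to one on the ball of radius $\frac12$. For small $r$, define the regular density
$$
p_r\propto b(x)\,e^{\Lambda\chi(x/r)},\qquad\Lambda=(d+3)\log(1/r).
$$
Its normalizing integral is at least a constant times $r^{-3}$. Hence $X\sim p_r$ satisfies $\Pr(|X|>r)=O(r^3)$.

The difference $\Delta p_r/p_r-\Delta b/b$ vanishes for $|x|>r$ and is $O(\Lambda^2r^{-2})$ elsewhere. Therefore
$$
\mathcal B_\nu(p_r)\le\mathbb E\,\frac{\Delta b}b(X-Z)+C\Lambda^2r^{-2}\big(\Pr(|Z|\le2r)+r^3\big).
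$$
As $r\to0$, the first term has a negative limit. By hypothesis, the second tends to zero along a subsequence. So $\mathcal B_\nu(p_r)<0$ for some $r$.

**2. Proof of ii).** For smooth positive $w$ and $v=\log(p/w)$, expanding $\Delta(we^v)$ gives
$$
w\,\frac{\Delta p}p=\Delta(wv)+w|\nabla v|^2+(1-v)\Delta w .\tag{13}
$$

Let $\Omega$ be the unit ball and $p_y=p(y+\cdot)$. Let
$$
w_y(x)=\int\frac{1-|x|^2}{|\zeta-x|^d}\,p_y(\zeta)\,d\zeta
$$
be the harmonic extension of $p_y$ from $\partial\Omega$. It is positive and smooth up to the boundary.

Apply (13) to $p_y$ and $w_y$, multiply by $1-|x|^2$, and integrate over $\Omega$. Both $1-|x|^2$ and $w_yv$ vanish on $\partial\Omega$, so Green's identity gives
$$
\int_\Omega(1-|x|^2)\,w_y\,\frac{\Delta p_y}{p_y}\,dx\ \ge\ 2d\int_\Omega w_y\log\frac{w_y}{p_y}\,dx .\tag{14}
$$
Now integrate over $y\in\mathbb R^d$. Both integrands are $O(p(y))$, so Fubini's theorem applies.

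For each $x\in\Omega$, the maps $y\mapsto w_y(x)$ and $y\mapsto p_y(x)$ are probability densities. The first is the second convolved with a law that is not concentrated at zero. They are distinct, since equality would force the characteristic function of that law to equal one near the origin. The right side of (14) thus integrates to an average of strictly positive relative entropies.

On the left side, substitute $z=\zeta-x$, so that $1-|x|^2=2\zeta\cdot z-|z|^2$. The integral becomes
$$
\int\Big[\int\frac{(2\zeta\cdot z-|z|^2)_+^2}{|z|^d}\,d\zeta\Big]\Big[\int p(y+z)\,\frac{\Delta p}p(y)\,dy\Big]dz .
$$
By rotation invariance, the first bracket is (5). Hence $\mathcal B_{\nu_d}(p)>0$.

Regular densities are closed under dilation, and $\mathcal B_\nu$ is linear in $\nu$. The conclusion therefore extends to scale mixtures.

**3. Proof of iii).** Apply (13) with $w=\phi_s*p$. For $s\le t$, the function $w$ is comparable to $p$, and its derivatives are $O(p)$. Integrating over $\mathbb R^d$ gives
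$$
\int w\,\frac{\Delta p}p\ge-\int v\,\Delta w=2\frac d{ds}D(w\|p).
$$
So for $T$ uniform on $(0,t)$, we have $\mathcal B_\nu(p)\ge\frac2tD(\phi_t*p\|p)>0$. Mixing over $t$ completes the proof. ∎

### A.6 Proof of Corollary 4.5 (Critical Dimension)

The density (5) is bounded when $d\le2$. When $d\ge3$, any bounded density gives $\Pr(|Z|\le r)=O(r^3)$, so it fails by Theorem 4.4 i). This covers Gaussian noise.

For $d=1$, the dilations of (5) are proportional to $|z|(a-|z|)_+^2$ with $a>0$. Direct differentiation gives
$$
-\big(\phi_1(a)/a\big)'''=\phi_1(a)\,(a^2+3a^{-2}+6a^{-4})>0 .
$$
Integrating three times from infinity,
$$
\phi_1(z)=\frac12\int_0^\infty|z|(a-|z|)_+^2\,\phi_1(a)\,(a^2+3a^{-2}+6a^{-4})\,da\qquad(z\ne0).
$$
So every centered Gaussian is a scale mixture of $\nu_1$, and is reliable.

For the last claim, let $f_\varepsilon=\phi_\varepsilon*f$, and let $p_\varepsilon$ be the empirical measure convolved with $\phi_\varepsilon$. Since $f(x+z)\le e^{|z|/h}f(x)$, the density $f_\varepsilon$ is regular, and $f_\varepsilon/f\to1$ uniformly as $\varepsilon\to0$. Also $p_\varepsilon=f_\varepsilon-h^2f_\varepsilon''$. Hence
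$$
1-\int p_\varepsilon\,\frac{P_\nu f_\varepsilon}{f_\varepsilon}=h^2\,\mathcal B_\nu(f_\varepsilon)>0 .
$$
The function $P_\nu f/f$ is bounded and continuous, so letting $\varepsilon\to0$ proves the claim. ∎

## Discussion of Limitations and Future Work

**Scope of the model.** Our results hold the metric fixed and match it to the perturbation. They do not cover the spectral perturbation of LGKDE combined with a freely trained encoder, and they do not contradict its reported experiments. They concern the sign of the training objective and imply no bound on detection accuracy. The counterexamples are population statements, and the sample sizes needed to observe them may be very large.

**Open cases.** We have not decided whether Gaussian noise of fixed variance is reliable in dimension two. A factor $\log^2(1/r)$ also separates the condition in Theorem 4.4 i) from the small-ball mass of the reliable law $\nu_d$.
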